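# Aspiration Learning in Large Populations: Recurrent Collapse and Risk Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Matsui (2005) show that two satisficing players, each aspiring to the average of his own past payoffs, settle on the efficient equilibrium of a 2×2 coordination game. They leave random matching open. We study a large population in which each player meets many opponents per period, aspirations adjust slowly, perception errors are small, independent and log-concave, and a dissatisfied player redraws his action from a fixed search distribution. In any finite symmetric game, a population that starts at a strict equilibrium, with a common aspiration below its payoff, is driven away from it if a random deviant harms his partner. Our main result concerns coordination games with any number of actions, in which the payoff from miscoordination depends only on one's own action. With a constant gain and from every initial state, the population spends all but a small fraction of its time near the best reply to the search distribution, assumed unique. With two actions and uniform search, this is the risk dominant equilibrium. The selected equilibrium itself collapses and is rebuilt again and again, and we compute the long run share of time spent in these crises.

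**Keywords.** aspiration, coordination, endogenous cycles, equilibrium selection, random matching, risk dominance, satisficing

## 1 Introduction

A satisficing player keeps an action while it pays what he has come to expect, and tries something else when it does not. Cho and Matsui (2005) let this expectation, the aspiration level, be the average of the player's own past payoffs, and they make the comparison slightly imprecise. Two such players who face each other repeatedly in a 2×2 coordination game end up at the efficient equilibrium. Their paper closes by raising two extensions: more than two actions, and random matching. The second is essential if aspiration learning is to explain social conventions, which are held by populations.

We take up both. A large population is randomly matched many times per period to play a finite symmetric game. A dissatisfied player redraws his action from a *search distribution* $\mu$. Perception errors are small, independent across players, and log-concave, as in the logit and probit models. Aspirations adjust slowly, and there are no aggregate shocks. We obtain three results.

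First, the survival of a strict equilibrium depends on an externality. Start everybody at the equilibrium, with a common aspiration below its payoff. If a conformist loses from meeting an opponent who plays $\mu$, the equilibrium collapses, even when it is the best outcome of the game. If he gains, and inertia is high, it persists (Theorem 5.1).

Second, collapse selects an equilibrium, and does so quickly. Suppose the initial equilibrium pays more than any action earns against $\mu$. Suppose also that the best reply $A$ to $\mu$ is unique, is a strict equilibrium, and earns more against itself than against $\mu$. Under one further condition, needed only with three or more actions, the population moves to $A$ in a number of periods that does not depend on its size. It then alternates between long calm spells at $A$ and short crises in which everybody searches (Theorem 5.2).

Third, the selection is global in coordination games where the payoff from miscoordination depends only on one's own action. This class contains the coordination games of Cho and Matsui and allows any number of actions. With a constant gain and a unique $A$, from arbitrary actions and aspirations, the long run share of periods spent away from $A$ is almost surely about $D/\log(1/\eta)$. Here $\eta$ is the size of the perception errors and $D$ is an explicit constant (Theorem 5.3). With two actions and uniform search, $A$ is the risk dominant equilibrium. Thus a rule that selects efficiency in a pair selects risk dominance in a population.

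The mechanism is simple. An aspiration that averages past payoffs keeps rising until the player has almost no margin left. A few mistaken deviations then disappoint many other players, who deviate in turn. During the ensuing search, aspirations fall, and the first action to become acceptable is the one that does best against a searching population.

Most work on aspiration learning holds the number of players fixed as noise vanishes, and finds efficiency. Besides Cho and Matsui, see Karandikar, Mookherjee, Ray, and Vega-Redondo (1998), Arieli and Babichenko (2012), and, for coordination games with many players and actions, Chasparis, Arapostathis, and Shamma (2013). We let the population grow at a fixed small noise level. Earlier population models use an exogenous aspiration (Binmore and Samuelson (1997)) or one based on other players' payoffs (Palomino and Vega-Redondo (1999), Posch (2001), Oechssler (2002)).

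Risk dominance is also the prediction of Kandori, Mailath, and Rob (1993) and Young (1993), where the waiting time explodes in large populations. Fast selection has been obtained from local interaction (Ellison (1993)), aggregate shocks (Burdzy, Frankel, and Pauzner (2001)), noise that is not too small (Kreindler and Young (2013)), and small samples (Oyama, Sandholm, and Tercieux (2015)). Our model uses none of these devices. Sethi (2000) shows that procedural rules based on sampling can destabilize strict equilibria. Collapses caused by habituation appear in the simulations of Pichler and Shapiro (2017). Our cycle is a relaxation oscillation, related to the self-organized bistability of di Santo, Burioni, Vezzani, and Muñoz (2016).

Section 2 gives the model and Section 3 an example. Section 4 relates the process to its mean dynamics. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

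## 2 Model

A symmetric two-player game has actions $S=\{1,\dots,m\}$, $m\ge2$. Action $j$ earns $u(j,l)$ against $l$. We scale payoffs and initial aspirations to lie in $[0,1]$. Let $\Delta$ be the simplex over $S$, with vertices $e_k$ and the $\ell^1$ norm $|\cdot|$. Put
$$F_j(x)=\sum_l u(j,l)x_l,\qquad W(x)=\sum_j x_jF_j(x).$$

There is an even number $N$ of players. In period $t=0,1,\dots$, player $i$ holds an action $s_{i,t}$ and an aspiration $a_{i,t}$. The empirical distribution of actions is $x_t$. A period consists of $M$ rounds, and in each round the players are paired uniformly at random, independently of other rounds. Player $i$ observes only his average payoff $\pi_{i,t}$ over the period. His aspiration becomes
$$a_{i,t+1}=a_{i,t}+\gamma_t(\pi_{i,t}-a_{i,t}).\tag{2.1}$$
The gain is either constant, $\gamma_t=\gamma$, or that of a running average, $\gamma_t=\gamma/(1+\gamma t)$. In the latter case the initial aspiration counts as $1/\gamma-1$ observations. Following Cho and Matsui, we measure durations in *fictitious time* $\tau_t=\sum_{r<t}\gamma_r$.

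Independently of the other players, player $i$ *searches* with probability
$$\rho\,\phi(a_{i,t}-\pi_{i,t}),\qquad \phi(y)=G(y/\eta),\tag{2.2}$$
and otherwise keeps his action. A searching player draws his next action from $\mu\in\Delta$, which has full support. The parameter $\rho\in(0,1]$ governs inertia. The distribution function $G$ of the perception error has a positive log-concave density on $\mathbb R$, and $\eta>0$ is the scale of the error.

With two actions and uniform $\mu$, this is the perturbed rule of Cho and Matsui with inertia $p=1-\rho/2\ge1/2$. (They compare the payoff with the updated aspiration, which multiplies the shortfall by $1-\gamma_t$.)

A log-concave density has exponential tails and a log-concave distribution function. Hence $\Lambda=\phi'/\phi$ is nonincreasing. With $\lambda=G'(0)/G(0)$,
$$\phi(y-y')\le e^{-\lambda y'/\eta}\phi(y)\quad\text{for } y\le0\le y',\tag{2.3}$$
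and for each fixed $y>0$ and all small $\eta$,
$$\phi(y)\ge1-\eta^3.\tag{2.4}$$

We write
$$c_k=u(k,k),\quad v_k=F_k(\mu),\quad v=\max_kv_k,\quad w=W(\mu),\quad L=\log(1/\eta).$$
Action $k$ is a *strict equilibrium* if $c_k>u(j,k)$ for all $j\ne k$. The population *starts at $k$* if in period 0 everybody plays $k$ and has the same aspiration $a_0<c_k$.

**Definition 2.1** Fix the game, $\mu$, $G$, $\rho$ and $a_0$. A property of the sequence $(x_t)$ holds *in large populations* if for every sufficiently small $\eta$ there is $\kappa>0$ such that the following is true for all sufficiently small $\gamma$ and all sufficiently large $M$ and $N$. With probability at least $1-e^{-\kappa N}$, the first $e^{\kappa N}$ periods of play are the beginning of a sequence with that property.

The thresholds for $\gamma$, $M$ and $N$ depend on $\eta$ but not on one another. Both gain sequences are allowed.

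## 3 Example

This section is informal. Before rescaling, let
$$u(1,1)=1,\qquad u(1,2)=-5,\qquad u(2,1)=-1,\qquad u(2,2)=0,$$
and let $\mu$ be uniform. Cho and Matsui's pair of players converges to action 1.

Suppose a large population is at rest with a small fraction $z$ playing 2. Let $y$ be the margin by which a conformist's payoff exceeds his aspiration. Deviations arise from misperception and are soon corrected, so $z\approx\phi(-y)$. A deviation costs about 2 and the aspiration equals the average payoff, so $y\approx2z$. These two equations force $y/\eta\to\infty$ as $\eta\to0$.

Now raise $z$ slightly. The conformists' payoff falls at rate 6, so each additional deviant induces about
$$6\phi'(-y)\approx3y\Lambda(-y)\ge3\lambda y/\eta$$
further deviants. This number diverges as $\eta\to0$. More accurate perception makes the rest point more unstable.

After the collapse everybody searches, and the two actions are equally common. Action 1 then earns $-2$, action 2 earns $-1/2$, and the average payoff is $-5/4$. Aspirations fall from 1 toward $-5/4$. When they pass $-1/2$, action 2 becomes acceptable and spreads through the population. Aspirations then rise toward 0 until this equilibrium collapses as well, and it is rebuilt in the same way. Action 1 does not return.

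## 4 Approximation by the mean dynamics

Let $a_t$ and $\sigma_t^2$ be the mean and variance of aspirations across players. A player with aspiration $a$ who faces the distribution $x$ changes actions according to the matrix
$$P(a,x)_{jl}=(1-\rho\phi_j)\mathbf 1_{j=l}+\rho\phi_j\mu_l,\qquad \phi_j=\phi(a-F_j(x)).$$
Every row of $P(a,x)$ dominates $\beta\mu$, where $\beta=\rho\phi(-1)>0$. Put $T_a(x)=xP(a,x)$. The *mean dynamics* are
$$x_{t+1}=T_{a_t}(x_t),\qquad a_{t+1}=a_t+\gamma_t(W(x_t)-a_t).\tag{4.1}$$

They describe the population only while $\sigma_t$ is small. This needs proof, because each aspiration is built from a private history and feeds back into that history.

For $\psi:[0,1]\times S\to\mathbb R$, write
$$\langle\psi\rangle_t=\frac1N\sum_i\psi(a_{i,t},s_{i,t}),\qquad P_t\psi(a,j)=\sum_lP(a,x_t)_{jl}\psi(a,l).$$

**Definition 4.1** Period $t$ is *$\xi$-typical* if
$$Y_t:=\frac1N\sum_i|\pi_{i,t}-F_{s_{i,t}}(x_t)|\le\xi$$
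and $|\langle\psi\rangle_{t+1}-\langle P_t\psi\rangle_t|\le\xi$ for every $\psi$ that is bounded by 1 and 1-Lipschitz in $a$.

**Lemma 4.2** *Given $\eta$ and $\xi$, there is $\kappa'>0$ such that for all small $\gamma$ and large $M,N$, each period is $\xi$-typical with probability at least $1-e^{-\kappa'N}$, conditional on any history.*

Let $w_t$ be the population's mean payoff. In a typical period,
$$|x_{t+1}-T_{a_t}(x_t)|\le m\xi+2\sigma_t\sup\phi',\qquad |w_t-W(x_t)|\le\xi.\tag{4.2}$$
In every period, convexity of the variance gives
$$\sigma_{t+1}^2\le(1-\gamma_t)\sigma_t^2+\gamma_t.\tag{4.3}$$

To improve on (4.3), fix a window length $n$ and an action $k$, and define
$$p_t(a)=e_kP(a,x_{t-n})\cdots P(a,x_{t-1}),\qquad V_t(a)=p_t(a)\cdot F(x_t).$$
Thus $V_t(a)$ is the expected payoff of a player who has held aspiration $a$ for the last $n$ periods.

**Lemma 4.3** *Given $\eta$ and $\omega>0$, take $n$ large and then $\xi,\gamma$ small. If periods $t-n,\dots,t$ are $\xi$-typical, then*
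$$\Big|x_t-\frac1N\sum_ip_t(a_{i,t})\Big|\le\omega.\tag{4.4}$$
*If also $V_t'\le\frac12+K'$ on $[0,1]$, with $K'\ge0$, then*
$$\sigma_{t+1}^2\le(1-\gamma_t)(1+2\gamma_tK')\sigma_t^2+\gamma_t\omega.\tag{4.5}$$

Fix $\delta>0$. Call period $t$ *separated by $k$* if there is a number $\theta$ such that $F_k(x_r)\ge\theta+\delta$ and $F_j(x_r)\le\theta-\delta$ for all $j\ne k$ and $t-n\le r\le t$. In such a period, a higher aspiration mainly makes a player leave the best action more often. It therefore earns him almost nothing, and differences in aspirations fade.

**Lemma 4.4** *If $\eta$ is small, given $\delta$, then for every $n$ we have $V_t'\le\frac12$ on $[0,1]$ in every period separated by $k$.*

Proofs. See Appendix A.

## 5 Analysis

### 5.1 Strict equilibria

The difference $v_k-c_k$ is the effect on a conformist of meeting a searching opponent.

**Theorem 5.1** *In any finite symmetric game, let the population start at a strict equilibrium $k$, and fix $\varepsilon>0$.*

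[1] *Suppose $v_k>c_k$ and $\rho$ is sufficiently small. Then in large populations $x_{k,t}\ge1-\varepsilon$ for all $t$.*

[2] *Suppose $v_k<c_k$, with any $\rho\in(0,1]$. Then in large populations $x_{k,t}\ge1-\varepsilon$ while $\tau_t\le(1-\varepsilon)L$, but in some period with $\tau_t\le(1+\varepsilon)L$,*
$$1-x_{k,t}\ge\tfrac12\min\Big\{1-\mu_k,\ c_k-\max_{j\ne k}u(j,k)\Big\}.$$
*If $c_k>v$, then $|x_t-\mu|\le\varepsilon$ in some such period.*

Proof. See Appendix B.

The bound on the size of the collapse does not shrink with the noise. When $c_k>v$, the distribution of play loses all trace of the initial equilibrium.

### 5.2 Selection and cycles

We use the following condition.

**(S)** There is a unique best reply $A$ to $\mu$, and $A$ is a strict equilibrium. If $m>2$, then $u(j,A)<v$ for all $j\ne A$.

Under (S), $A$ is the equilibrium that the tracing procedure of Harsanyi and Selten (1988) assigns to the prior $\mu$. The last inequality prevents a second action from becoming acceptable while $A$ spreads. When $c_A>v$, define
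$$D=\log\frac{c_A-w}{v-w}>0.$$

**Theorem 5.2** *Assume (S) and fix $\varepsilon>0$. Let the population start at a strict equilibrium $k$ with $c_k>v$. If $m=2$, it is enough that $c_k>v_k$. In each case below, in large populations there is a period $t_1$ with $\tau_{t_1}\le(1+\varepsilon)L$ from which the stated behavior holds.*

[1] *Suppose $c_A>v$, with any $\rho\in(0,1]$. Then $x_{A,t}\ge\mu_A-\varepsilon$ always, and calm spells alternate with crises. A calm spell lasts between $(1-\varepsilon)L$ and $(1+\varepsilon)L$ in fictitious time, and $x_{A,t}\ge1-\varepsilon$ throughout. A crisis lasts between $D-\varepsilon$ and $D+\varepsilon$, and $|x_t-\mu|\le\varepsilon$ for all but a fictitious time $\varepsilon$ of it.*

[2] *Suppose $c_A<v$ and $\rho$ is sufficiently small. Then $x_{A,t}\ge1-\varepsilon$ always.*

Proof. See Appendix B.

With a constant gain, the transition takes at most $(1+\varepsilon)L/\gamma$ periods, however large the population. The behavior that follows lasts for a number of periods exponential in $N$.

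### 5.3 Coordination games

Call the game a *coordination game* if there are numbers $b_j$ such that
$$u(j,l)=b_j\ \text{ for } l\ne j,\qquad \min_jc_j>\max_jb_j.$$
This class includes pure coordination games of any size. It also includes every symmetric 2×2 game in which both diagonal payoffs exceed both off-diagonal payoffs. Every action $k$ is a strict equilibrium with $c_k>v_k$. If the best reply $A$ to $\mu$ is unique, then (S) holds and $c_A>v$.

For these games we can remove both the restriction on the initial state and the bound on the horizon.

**Theorem 5.3** *Consider a coordination game with a unique best reply $A$ to $\mu$. Let the gain be constant and $\rho\in(0,1]$. Fix a sufficiently small $\varepsilon>0$. Take $\eta$ sufficiently small, then $\gamma$ sufficiently small and $M$ sufficiently large, and then $N$ sufficiently large. From every initial profile of actions and aspirations, with probability one, every limit point as $H\to\infty$ of*
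$$\frac1H\,\#\{t<H: x_{A,t}<1-\varepsilon\}$$
*lies between $(D-\varepsilon)/\log(1/\eta)$ and $(D+\varepsilon)/\log(1/\eta)$.*

Proof. See Appendix C.

The upper bound is the selection result. With two actions and uniform search, $A=1$ exactly when $u(1,1)+u(1,2)>u(2,1)+u(2,2)$, which is risk dominance. The lower bound says that independent errors produce aggregate crises whose share of time does not vanish as $N\to\infty$.

### 5.4 Prisoners' dilemma

The results also select among equilibria of repeated games. Let each match be a repeated prisoners' dilemma with discount factor $r$. Mutual cooperation pays 1, mutual defection 0, unilateral defection $1+g$, and unilateral cooperation $-\ell$, with $g,\ell>0$. Players choose between the grim trigger ($C$) and always defecting ($B$), and search is uniform. Then
$$u(C,C)=1,\quad u(C,B)=-(1-r)\ell,\quad u(B,C)=(1-r)(1+g),\quad u(B,B)=0.$$

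Suppose $r>g/(1+g)$, so that both strategies are strict equilibria, and let $\rho$ be small. Note that $c_C>v_C$ and $c_B<v_B$. By Theorem 5.1, a large population that starts at $B$ stays there. By Theorem 5.2, one that starts at $C$ recovers cooperation after each crisis if
$$r>\frac{g+\ell}{1+g+\ell},$$
and moves to $B$ under the reverse strict inequality. This is the threshold that Blonski, Ockenfels, and Spagnolo (2011) derive from axioms and test in the laboratory.

## 6 Conclusion

Averaging past payoffs leaves a satisficing player with very little tolerance for disappointment. In a pair, this sensitivity dislodges inefficient outcomes. In a large population, it also dislodges efficient ones, and what matters in the long run is which equilibrium can be rebuilt from disorder.

Several restrictions should be kept in mind. The proof of collapse uses thin tails and does not cover a fixed probability of mistakes that is independent of payoffs. We require many matches per period, so the case of a single match remains untreated. With two actions, our rule corresponds to inertia $p\ge1/2$. Theorem 5.3 is proved for a constant gain only. Finally, we have not tried to obtain useful bounds on how small $\gamma$, or how large $M$ and $N$, must be for a given $\eta$.

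## A Proofs for Section 4

**Proof of Lemma 4.2.** Condition on the state in period $t$. A player's $M$ opponents are independent and uniform among the other players, so $\mathbb EY_t\le M^{-1/2}+2/N$. An exchange of partners between two pairs in one round changes $Y_t$ by at most $4/(MN)$. Reveal the $MN/2$ pairs one at a time. Azuma's inequality gives
$$\Pr(Y_t>\mathbb EY_t+y)\le e^{-y^2MN/16}.$$

Given the payoffs, the next actions are independent. The conditional mean of $\langle\psi\rangle_{t+1}$ is within $\gamma+2Y_t\sup\phi'$ of $\langle P_t\psi\rangle_t$. The admissible functions $\psi$ have a finite $\xi/8$-net in the supremum norm. Apply Hoeffding's inequality to each member of the net. *Q.E.D.*

**Proof of Lemma 4.3.** The operator $P_r$ does not increase the supremum norm. For functions bounded by 1, it increases the Lipschitz constant by at most $2\sup\phi'$. Applying typicality $n$ times gives
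$$\langle\psi\rangle_t=\langle P_{t-n}\cdots P_{t-1}\psi\rangle_{t-n}+O_n(\xi).$$
Typicality holds for all admissible functions simultaneously, so they may depend on later states. Any two rows of the $n$-step transition matrix differ by at most $2(1-\beta)^n$, and each aspiration moves by at most $n\gamma$. Hence
$$\Big|\langle\psi\rangle_t-\frac1N\sum_ip_t(a_{i,t})\cdot\psi(a_{i,t},\cdot)\Big|\le2(1-\beta)^n+O_n(\xi+\gamma)=:\omega'.$$
Indicators of actions give (4.4).

Next take $\psi(a,j)=(a-a_t)F_j(x_t)$. Since $(a-a_t)(V_t(a)-V_t(a_t))\le(\frac12+K')(a-a_t)^2$, the covariance of $a_{i,t}$ and $\pi_{i,t}$ across players is at most $(\frac12+K')\sigma_t^2+\omega'+\xi$. Substitute this into
$$\sigma_{t+1}^2=(1-\gamma_t)^2\sigma_t^2+2\gamma_t(1-\gamma_t)\operatorname{Cov}(a,\pi)+\gamma_t^2\operatorname{Var}(\pi)$$
to obtain (4.5). *Q.E.D.*

**Proof of Lemma 4.4.** Fix $a$ and put $y=a-\theta$, $\phi_-=\phi(y-\delta)$, $\phi_+=\phi(y+\delta)$. Write $\phi_{j,r}=\phi(a-F_j(x_r))$. Throughout the window, $\phi_{k,r}\le\phi_-$, and for $j\ne k$,
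$$\phi_{j,r}\ge\phi_+,\qquad \phi'_{j,r}\le\Lambda(y+\delta)\phi_{j,r}.$$
Define $p_{t-n}=e_k$, $p_{r+1}=p_rP(a,x_r)$, $f_t=F(x_t)$ and $f_r=P(a,x_r)f_{r+1}$. Then
$$V_t'(a)=\sum_{r=t-n}^{t-1}\sum_j\rho\,p_r(j)\,\phi'_{j,r}\,[\mu\cdot f_{r+1}-f_{r+1}(j)].\tag{A.1}$$

We have $f_r(j)-\mu\cdot f_{r+1}=(1-\rho\phi_{j,r})(f_{r+1}(j)-\mu\cdot f_{r+1})$. By backward induction, $f_r(k)$ is the largest entry of $f_r$. So the terms with $j=k$ in (A.1) are nonpositive. Every row of $P(a,x_r)$ puts mass at least $b=\rho\mu_k\phi_+$ on $k$. So each bracket in (A.1) is at most $\zeta_r=(1-b)^{t-1-r}$.

Let $q_r=1-p_r(k)$ and $J_r=\rho\sum_{j\ne k}p_r(j)\phi_{j,r}$. Then
$$q_{r+1}\le q_r+\rho\phi_--\mu_kJ_r,\qquad \mu_kJ_r\ge bq_r.$$
Since $q_{t-n}=0$, it follows that
$$q_r\le q^*:=\frac{\phi_-}{\mu_k\phi_+}.\tag{A.2}$$
The weights $\zeta_r$ increase to 1, so summation by parts gives
$$\mu_k\sum_rJ_r\zeta_r\le\frac{\rho\phi_-}{b}+\sum_r(q_r-q_{r+1})\zeta_r\le2q^*.$$
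Therefore
$$V_t'(a)\le\frac{2}{\mu_k^2}\,\Lambda(y+\delta)\,\frac{\phi(y-\delta)}{\phi(y+\delta)}.$$

If $y\ge0$, the last ratio is at most 1, and $\Lambda(y+\delta)\le\Lambda(\delta)\le-(2/\delta)\log\phi(\delta/2)$. If $y\le0$, log-concavity gives
$$\Lambda(y+\delta)\frac{\phi(y)}{\phi(y+\delta)}\le\Lambda(y+\delta)e^{-\delta\Lambda(y+\delta)}\le\frac1\delta,$$
and $\phi(y-\delta)/\phi(y)\le e^{-\lambda\delta/\eta}$ by (2.3). In both cases the bound tends to zero with $\eta$, uniformly in $y$. *Q.E.D.*

## B Proofs of Theorems 5.1 and 5.2

A *$\xi$-path* is a sequence in $\Delta\times[0,1]$ satisfying
$$|x_{t+1}-T_{a_t}(x_t)|\le\xi,\qquad a_{t+1}=a_t+\gamma_t(w_t-a_t),\qquad |w_t-W(x_t)|\le\xi,$$
with $w_t\in[0,1]$. We first prove the theorems for $\xi$-paths, with $O(\varepsilon)$ in place of $\varepsilon$.

Choose $\delta$ so that any two distinct numbers among the $u(j,l)$, the $v_j$, $w$ and the initial aspiration differ by at least $8\delta$. Then take $\varepsilon$ small, then $\eta$, and then $\xi$ and $\gamma$. Constants in $O(\varepsilon)$ depend only on the game, $\mu$ and $\delta$, and $o(1)$ refers to $\eta\to0$. A number of periods is *bounded* if it has a bound independent of $\xi$ and $\gamma$. Over such a stretch, $a_t$ moves by $O(\gamma)$. Each lemma calls its own starting period 0.

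Fix an action $k$. Put $z_t=1-x_{k,t}$ and $\bar z=1-\mu_k$. Let $X(z)$ be the point on the line through $e_k$ and $\mu$ whose $k$-th coordinate is $1-z$. Then
$$F_k(X(z))=c_k-E_kz,\qquad E_k=(c_k-v_k)/\bar z\in[-1,1].$$
Let $d_t=|x_t-X(z_t)|$. Always $d_t\le2z_t$, and $d_t=0$ if $m=2$. Payoffs at $x_t$ and at $X(z_t)$ differ by at most $d_t/2$. Up to an error $\xi$,
$$z_{t+1}-z_t=\rho\Big[\bar z(1-z_t)\phi_k-\mu_k\sum_{j\ne k}x_{j,t}\phi_j\Big].\tag{B.1}$$

Say that *the alternatives are rejected* if $a_t\ge F_j(x_t)+\delta$ for all $j\ne k$. The following facts hold with some $\alpha>0$ independent of $\xi$ and $\gamma$.

**(F1)** If $k$ is a best reply to $x_t$, or the alternatives are rejected, then $z_{t+1}\le\max\{z_t-\alpha,\ \bar z+\varepsilon\}$.

**(F2)** If $F_k(x_t)$ exceeds $a_t$ and every other $F_j(x_t)$ by a margin independent of $\eta$, then $z_{t+1}\le\max\{z_t-\alpha,\ \eta^2\}$.

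**(F3)** If the alternatives are rejected, then $d_{t+1}\le(1-\rho)d_t+\rho\eta^2$.

To see these, let $\phi_*=\min_{j\ne k}\phi_j\ge\phi(-1)$. In (F1), the bracket in (B.1) is at most $\phi_*(\bar z-z_t)$ in the first case and $\bar z-z_t+\eta^3$ in the second. In (F2), inequality (2.3) gives $\phi_k\le\eta^3\phi_*$, so the bracket is at most $\phi_*(\eta^3-\mu_kz_t)$. In (F3), the coordinates $j\ne k$ of $T_{a_t}(x_t)$ equal $(1-\rho)x_{j,t}$ plus a common multiple of $\mu_j$, with total error at most $\rho\eta^3$.

### B.1 Collapse

**Lemma B.1** *Let $k$ be a strict equilibrium with $c_k>v_k$, and fix $K\ge1$ independent of $\eta$. Suppose either (a) $z_0\le\eta^2$ and $a_0\le c_k-\delta$, or (b) the game is a coordination game and $z_0\le K\eta$.*

*There is a period $t^*$, reached within fictitious time $(1+o(1))L$, before which $z_t=o(1)$ and $a_t$ increases, and at which $a_{t^*}\ge c_k-o(1)$. In case (a), the elapsed time equals $(1+o(1))L$, and $a_{t^*}\le c_k$ and $d_{t^*}\le2\eta^2$.*

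*From $t^*$ on, $z_t$ rises by at least $\rho\eta$ per period as long as $z_t<\bar z-\varepsilon$ and*
$$|F_k(x_t)-(c_k-E_kz_t)|\le\eta.\tag{B.2}$$

Proof. Define $s$ and $a^\circ$ by
$$G(-s)=\mu_kK\eta/2,\qquad a^\circ=c_k-\eta(s+K).$$
Then $s\to\infty$ as $\eta\to0$, and $s=O(L)$ by (2.3). Choose $B>(K+2)/E_k$, independent of $\eta$, such that
$$\tfrac12\mu_kK\,e^{\lambda(E_ky-K-2)}\ge4y/\bar z\quad\text{for all }y\ge B.\tag{B.3}$$
Let $t^*$ be the first period with $z_t\ge B\eta$ or $a_t\ge a^\circ+B\eta$.

Before $t^*$ we have $|w_t-c_k|\le3B\eta$ and $c_k-a_t\ge\eta(s-B)$. Since $s\to\infty$,
$$w_t-a_t=(1+o(1))(c_k-a_t).$$
Thus $\log(c_k-a_t)$ falls at rate $1+o(1)$ in fictitious time.

While $a_t\le a^\circ$, the bound $z_t\le K\eta$ is preserved. For $a_t\le c_k-\delta$ this follows from (F2). Otherwise the alternatives are rejected, and $F_k(x_t)\ge c_k-K\eta$ gives $\phi_k\le G(-s)$. Then
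$$z_{t+1}\le[1-\rho\mu_k(1-\eta^3)]z_t+\rho\mu_kK\eta/2+\xi\le K\eta.$$
Hence $a_{t^*}>a^\circ$, and $c_k-a_{t^*}=(1+o(1))\eta s$ if $t^*>0$. This proves the claims about time and aspirations. In case (a), (F2) keeps $z_t\le\eta^2$ while $a_t\le c_k-\delta$, and (F3) keeps $d_t\le2\eta^2$ afterward.

Now consider the next $1/(\rho\eta)+1$ periods, during which $a_t$ moves by less than $\eta$. Suppose $z_t\ge z_{t^*}$ and (B.2) holds. Put $y=\max\{B,z_t/\eta\}$. Whichever inequality defined $t^*$, we have
$$a_t-F_k(x_t)\ge\eta(E_ky-s-K-2).$$
By (2.3) and (B.3), $\phi_k\ge\min\{G(0),4\eta y/\bar z\}$. If $z_t\le\bar zG(0)/4$, the bracket in (B.1) is therefore at least $3\eta y-z_t\ge2\eta$. For larger $z_t$, the shortfall $a_t-F_k(x_t)$ exceeds a positive constant, because $\eta s\to0$. The bracket is then at least $\bar z-z_t-\eta^3$, which exceeds $2\eta$ when $z_t<\bar z-\varepsilon$. *Q.E.D.*

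Condition (B.2) is automatic if $m=2$ or the game is a coordination game. Otherwise (F3) maintains it as long as the alternatives are rejected. They are rejected while $z_t\le\frac12(c_k-\max_{j\ne k}u(j,k))$, since $F_j(x_t)\le u(j,k)+z_t$.

If $c_k>v$, they are rejected along the whole segment from $e_k$ to $\mu$, because there $F_j\le\max\{u(j,k),v_j\}\le c_k-8\delta$. By (F1), the rise then ends with $|z_t-\bar z|\le\varepsilon$, so $|x_t-\mu|\le3\varepsilon$. This proves Theorem 5.1 [2] for $\xi$-paths.

### B.2 Recovery

In this subsection $z_t$, $d_t$ and $X$ refer to $k=A$.

**Lemma B.2** *Assume (S) and $c_A>v$. Suppose $|x_0-\mu|\le4\varepsilon$ and $a_0\ge v-4\varepsilon$. Then the path reaches a state with $z_t\le\eta^2$ and $a_t\le c_A-\delta$ after fictitious time*
$$\log\frac{\max\{a_0,v\}-w}{v-w}+O(\varepsilon).$$
*Meanwhile $x_{A,t}\ge\mu_A-2\varepsilon$, and $|x_t-\mu|=O(\varepsilon)$ except in two stretches of bounded length. If $m=2$, the same holds from any state with $x_{A,0}\ge\mu_A-2\varepsilon$ and $a_0\le v+4\varepsilon$.*

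Proof. While $a_t>v+4\varepsilon$ and $|x_t-\mu|\le4\varepsilon$, every $\phi_j$ is at least $1-\eta^3$. Hence
$$|x_{t+1}-\mu|\le(1-\rho)|x_t-\mu|+\rho\eta^2.\tag{B.4}$$
So $x_t$ stays within $4\varepsilon$ of $\mu$, and $w_t=w+O(\varepsilon)$. The aspiration falls to $v+4\varepsilon$ in the stated time. At that point $z_t\le\bar z+2\varepsilon$ and $d_t\le8\varepsilon$.

By (S) and linearity, $A$ is the best reply by a margin of $7\delta$ wherever these two inequalities hold. So (F1) preserves the first. If $m>2$, the last part of (S) shows that the alternatives are rejected there whenever $a_t\ge v-\delta$, which will hold for the rest of the proof. So (F3) preserves the second. After a bounded number of periods, $d_t\le2\eta^2$ and $a_t\le v+5\varepsilon$.

From then until the first period with $F_A(x_t)\ge a_t+\varepsilon$, we have by induction
$$v-3\varepsilon\le F_A(x_t)<a_t+\varepsilon\le v+6\varepsilon.$$
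Indeed, since $E_A>0$, these inequalities give $|x_t-\mu|=O(\varepsilon)$, so that $a_t$ falls at rate at least $\delta$. They also give $a_t>v-4\varepsilon$. This stage therefore ends within fictitious time $O(\varepsilon)$.

Now apply (F2) with margin $\varepsilon/2$. As $z_t$ falls, $F_A(x_t)$ cannot drop more than $2\eta^2$ below its value at the start of this stretch. The margin thus persists for the bounded number of periods needed to reach $z_t\le\eta^2$. At the end, $a_t\le v+6\varepsilon\le c_A-\delta$. *Q.E.D.*

Under the hypotheses of Theorem 5.2 [1], the collapse of $k$ ends in a state covered by Lemma B.2. When $m=2$ and $c_k\le v$, use the last sentence of the lemma. Alternating Lemmas B.1 and B.2 for $A$ then proves Theorem 5.2 [1] for $\xi$-paths.

### B.3 Equilibria that benefit from search

**Lemma B.3** *Let $k$ be a strict equilibrium with $c_k<v_k$, and let $\rho\le\varepsilon/2$.*

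[1] *If $z_0=0$ and $a_0\le c_k-\delta$, then $z_t=O(\varepsilon)$ for all $t$.*

[2] *If $k=A$ satisfies (S), $|x_0-\mu|\le4\varepsilon$ and $a_0\ge v+\delta$, then $z_t=O(\varepsilon)$ from fictitious time $O(\log(1/\varepsilon))$ on.*

Proof. Put $e=-E_k\in(0,1]$ and $\hat z(a)=\min\{\bar z,(a-c_k)^+/e\}$. We show that
$$|z_t-\hat z(a_t)|\le2\varepsilon,\qquad d_t\le2\eta^2\tag{B.5}$$
is preserved. It holds initially in case [1]. By (B.4), it holds after a bounded number of periods in case [2]. Under (B.5), $k$ is the best reply by a margin of $7\delta$. In case [1] this uses $a_t\le c_k+O(\varepsilon)$, which we carry along in the induction.

While $a_t<c_k-\delta$, (F2) keeps $z_t\le\eta^2$. Once $a_t\ge c_k-\delta$, the alternatives are rejected, since $F_k(x_t)\le\max\{a_t,c_k\}+3\varepsilon$. So (F3) preserves the bound on $d_t$.

Suppose $z_t\ge\hat z(a_t)+\varepsilon$. Then either $\hat z(a_t)=\bar z$, or $F_k(x_t)\ge a_t+e\varepsilon/2$. By the estimates behind (F1) and (F2), $z_t$ falls by an amount independent of $\xi$ and $\gamma$. Suppose instead $z_t\le\hat z(a_t)-\varepsilon$. Then $\phi_k\ge1-\eta^3$, and $z_t$ rises by at least $\rho\varepsilon/2$. In every period $z_t$ moves by at most $3\varepsilon/4$ and $\hat z(a_t)$ by $O(\gamma)$. Hence (B.5) is preserved.

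It follows that $w_t=W(X(\hat z(a_t)))+O(\varepsilon)$. For $a\le c_k$ we have $W(X(\hat z(a)))-a=c_k-a$. For $a\ge c_k$, the best reply margin gives
$$W(X(\hat z(a)))-a\le c_k+e\hat z(a)-\delta\hat z(a)-a\le-\delta(a-c_k).$$
Thus $|a_t-c_k|$ decays exponentially to $O(\varepsilon)$ and stays there. This closes the induction, and both claims follow from (B.5). *Q.E.D.*

Part [1] is Theorem 5.1 [1] for $\xi$-paths. In Theorem 5.2 [2] we always have $c_k>v$: if $m=2$, then $k\ne A$ and $c_k>u(A,k)>v$. So the collapse of $k$ leads to case [2].

### B.4 The finite population

Fix $\eta$, and let $\xi_0$ be such that the results above hold for $\xi_0$-paths. Choose $\bar\sigma$ with $2\bar\sigma\sup\phi'\le\xi_0/2$, and let $m\xi\le\xi_0/2$. Suppose $\sigma_0\le\bar\sigma/2$ and the first $e^{\kappa N}$ periods are $\xi$-typical. By (4.2), the sequence $(x_t,a_t)$ is a $\xi_0$-path up to the first period with $\sigma_t>\bar\sigma$. Continue it from there by (4.1), so that the results above apply.

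Apart from stretches of bounded length, the paths we described consist of phases in which $x_t$ stays within $O(\varepsilon)$ of $e_k$, of $e_A$, of $\mu$, or of the slowly moving point $X(\hat z(a_t))$. At each of these points one action is the best reply by a margin of at least $7\delta$. (For Theorem 5.1 [2] we follow the path only to the end of the collapse, so only $e_k$ occurs.) A unit of fictitious time meets a bounded number of phases.

For a given window $n$, there is therefore a number $n'$, independent of $\gamma$, such that all but $n'$ periods in any unit of fictitious time are separated. Use (4.5) with $K'=0$ in separated periods and (4.3) in the others. This gives
$$\sigma_t^2\le\sigma_0^2+\omega+O(n'\gamma)<\bar\sigma^2$$
when $\omega$ and $\gamma$ are small. So $\sigma_t$ never exceeds $\bar\sigma$ within the horizon. By Lemma 4.2 and a union bound, the typicality assumption holds with probability at least $1-e^{-\kappa N}$ if $\kappa\le\kappa'/3$. This proves Theorems 5.1 and 5.2. *Q.E.D.*

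## C Proof of Theorem 5.3

As in Freidlin and Wentzell (1984), we compare exponential rates of entry and exit. Keep the conventions of Appendix B, with $\delta$ depending only on the game and $\mu$. Put $\beta_0=\beta\min_j\mu_j$. Whatever the state and the payoffs, each player chooses each action with probability at least $\beta_0$.

Let $\xi_0$, $\bar\sigma$ and $\kappa$ be as in Section B.4, with $\kappa\le\log(1/\beta_0)$. They do not depend on $\gamma$, $M$ or $N$. Let $\mathcal G$ be the set of states with
$$x_{A,t}\ge1-\eta^2,\qquad a_t\le c_A-\delta,\qquad \sigma_t\le\bar\sigma/2.$$
By Section B.4, a process starting in $\mathcal G$ follows the cycle of Theorem 5.2 [1] for $e^{\kappa N}$ periods with probability at least $1-e^{-\kappa N}$.

### C.1 A potential

In a coordination game, $F_j(x)=b_j+E_jx_j$ with $E_j=c_j-b_j>0$. For fixed $a$, put
$$g_j(y)=y\,\phi(a-b_j-E_jy),\qquad \Phi_a(x)=\sum_j\frac1{\mu_j}\int_0^{x_j}g_j(y)\,dy.$$
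Let $R=\sum_jg_j(x_j)$. The step $h=T_a(x)-x$ has coordinates $h_j=-\rho(g_j(x_j)-\mu_jR)$. Since $g_j'\le1$ and $\sum_jh_j=0$,
$$\Phi_a(T_a(x))-\Phi_a(x)\le-\Big(\frac1\rho-\frac12\Big)\sum_j\frac{h_j^2}{\mu_j}\le-\frac12|T_a(x)-x|^2.\tag{C.1}$$

Let $\lambda_\varepsilon$ be the value of $G'/G$ at the point where $G=1/(1+\varepsilon)$. Put $K=1+2/(\lambda_\varepsilon\min_jE_j)$. Define the relatively open set
$$U=\{(x,a):|x-\mu|<2\varepsilon,\ a>v-2\varepsilon\}\cup\{(x,a):\max_kx_k>1-K\eta\}.$$
Given $a$, the *cost* of a finite sequence $y_0,\dots,y_q$ in $\Delta$ is $\sum_r|y_{r+1}-T_a(y_r)|^2$.

**Lemma C.1** *From any $(x,a)$, sequences of arbitrarily small cost lead to a point $y$ with $(y,a)\in U$.*

Proof. Let $Z$ be the set of points reachable from $x$, in at least one step, at arbitrarily small cost. It is nonempty, closed and invariant under $T_a$. Let $y$ minimize $\Phi_a$ on $Z$. By (C.1), $y$ is a fixed point of $T_a$. So $y_j\phi_j=\mu_jR$ for all $j$, with $0<R\le1$. Suppose $(y,a)\notin U$.

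If $|y-\mu|<2\varepsilon$, then $a\le v-2\varepsilon\le F_A(y)-\varepsilon$. By (2.3), $\phi_A\le\eta^3\phi_j$ for $j\ne A$, which contradicts the fixed point equations. So $|y-\mu|\ge2\varepsilon$, and some $k$ has $y_k\ge(1+\varepsilon)\mu_k$. Then $\phi_k\le1/(1+\varepsilon)$, and hence $\Lambda(a-F_k(y))\ge\lambda_\varepsilon/\eta$. Also $z=1-y_k\ge K\eta$.

The Hessian of $\Phi_a$ at $y$ is diagonal, with entries $R[1/y_j-E_j\Lambda(a-F_j(y))]$. Take the tangent direction with $k$-th coordinate 1 and other coordinates $-y_j/z$. The second derivative in this direction is at most
$$R\Big[\frac1{\mu_k}+\frac1{K\eta}-\frac{E_k\lambda_\varepsilon}{\eta}\Big]<0.$$
In the inner product $\sum_jh_jh'_j/\mu_j$ on the tangent space, $DT_a(y)$ is the identity minus $\rho$ times the self-adjoint operator representing this Hessian. So it has an eigenvalue greater than 1.

By the unstable manifold theorem (Hirsch, Pugh, and Shub (1977)), a fixed point of a $C^1$ map with such an eigenvalue is the limit of a nonconstant backward orbit. The points of this orbit belong to $Z$. By (C.1), one of them has lower potential than $y$, a contradiction. *Q.E.D.*

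### C.2 Lemmata

In the next three lemmas, $\sigma_*\le\bar\sigma/2$ is sufficiently small. After it we choose $n$ and $\xi$, then $\gamma$ and $M$, and finally $N$.

**Lemma C.2** *From any state, with probability at least $e^{-\kappa N/2}$, the process enters $\mathcal G$ or has $\sigma_t>\sigma_*$ within a number of periods independent of $N$.*

Proof. We may stop as soon as $\sigma_t>\sigma_*$. Choose $\chi>0$ with $4(m+1)\chi/\beta_0<\kappa/3$ and $2\sqrt{2\chi}<\min\{\beta_0,\xi_0\}$. For each $(x,a)$, take a sequence of cost less than $\chi$ from Lemma C.1. We bound the probability that the process follows it within a small tolerance, starting from nearby $(x_t,a_t)$.

At step $r$, condition on a matching with $Y_t\le\xi$. The conditional mean of $x_{t+1}$ is then within $2(\xi+\sigma_*)\sup\phi'$ of $T_{a_t}(x_t)$. Add a common zero-sum vector $h_r$ to every player's choice probabilities so that this mean becomes $y_{r+1}$. If the tolerance, $\sigma_*$, $\xi$ and $\gamma$ are small, we can bound each $|h_r|$ by a constant $\bar h_r$ with $\sum_r\bar h_r^2\le2\chi$.

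The altered law $Q$ has relative entropy $I\le N\bar h_r^2/\beta_0$ with respect to the true law. For large $N$, it gives probability at least $1/2$ to landing within the tolerance of $y_{r+1}$. Use the standard inequality $\Pr(\mathcal E)\ge\exp(-(I+\log2)/Q(\mathcal E))$ at each step. The process follows the sequence into $U$ with probability at least a constant times $e^{-4\chi N/\beta_0}$, and it is a $\xi_0$-path while doing so. By compactness, finitely many sequences serve all $(x,a)$, so all these choices are uniform.

If the process arrives in the first part of $U$, Lemma B.2 takes it to $\mathcal G$ along typical periods. If it arrives with $x_{k,t}>1-K\eta$, Lemma B.1 (b) takes it to a state with $x_{k,t}\le\mu_k+\varepsilon$ and $a_t\ge c_k-o(1)$. We then steer it into $U$ again.

Until the process reaches the first part of $U$, the mean aspiration falls by at most $O(\gamma)$. So it stays above $c_k-\delta$. While $x_{k,t}\le\mu_k+\varepsilon$, we therefore have $\phi_k\ge1-\eta^3$ and
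$$x_{k,t+1}\le(1-\rho)x_{k,t}+\rho\mu_k+\rho\eta^3+\xi_0\le\mu_k+\varepsilon.$$
No vertex is visited twice, so at most $m+1$ steered sequences are needed. The other periods are typical with probability tending to one. *Q.E.D.*

**Lemma C.3** *If $\sigma_0^2\le\sigma_*^2/2$, then $\sigma_t\le\sigma_*$ for $\beta_0^{-3N}$ periods, with probability tending to one as $N\to\infty$, uniformly in the initial state.*

Proof. We first bound $V_t'$. The distributions $p_r$ of Appendix A satisfy
$$\partial_ap_{r+1}=(\partial_ap_r)P(a,x_r)+p_r\,\partial_aP(a,x_r).$$
Since $P$ contracts zero-sum vectors by the factor $1-\beta$, we get $|\partial_ap_r|\le K'$ and $V_t'\le K'$ for some $K'$ independent of $n$.

If $x_r=x$ is constant, $(p_r,\partial_ap_r)$ converges uniformly to $(p^*,\partial_ap^*)$, where $p_j^*$ is proportional to $\mu_j/\phi(a-F_j(x))$. Since $\Lambda$ is nonincreasing,
$$\partial_a(p^*\cdot F)=-\operatorname{Cov}_{p^*}\big(F_j,\Lambda(a-F_j)\big)\le0.$$
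By uniform continuity, there are $n_1$ and $\iota>0$ with the following property. For any $n\ge n_1$, we have $V_t'\le1/2$ whenever $|x_{r+1}-x_r|\le\iota$ in the $n_1$ periods before $t$. Call such periods *steady*.

Take $\omega\le\sigma_*^2/20$ in Lemma 4.3, with $\xi\le\sigma_*$. Let $\kappa'$ be given by Lemma 4.2, and fix $J$ with $\kappa'J>4\log(1/\beta_0)$. Note that $J$ does not depend on $\gamma$. Divide time into blocks of $\lceil1/\gamma\rceil$ periods. A block contains at least $J$ atypical periods with probability at most $(2/\gamma)^Je^{-\kappa'JN}$. So with probability tending to one, no block within the horizon does.

Consider a block starting at $t_0$ with $\sigma_{t_0}^2\le\sigma_*^2/2$, and follow it while $\sigma_t\le\sigma_*$. The function $\Phi$ is bounded and Lipschitz in $(x,a)$. Summing (C.1) and using (4.2) gives
$$\gamma\sum_t|x_{t+1}-x_t|^2\le C_\eta(\sigma_*+\xi+J\gamma),$$
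where $C_\eta$ does not depend on $\sigma_*$, $n$, $\xi$ or $\gamma$.

Set aside the periods that come at most $n$ periods after $t_0$ or after an atypical period. There are at most $(J+1)(n+1)$ of these. If $\sigma_*$ and $J\gamma$ are small, the last display shows that at most $1/(20K'\gamma)$ of the remaining periods are not steady. Apply (4.3) to the periods set aside and (4.5) to the others. For small $\gamma$,
$$\sigma_t^2\le e^{1/10}\big[(1-\gamma)^{t-t_0}\sigma_*^2/2+\sigma_*^2/10\big].$$
This is below $\sigma_*^2$ throughout the block and below $\sigma_*^2/2$ at its end. The claim follows by induction on blocks. *Q.E.D.*

**Lemma C.4** *From any state, with probability at least $\beta_0^N/2$, the process reaches $\sigma_t^2\le\sigma_*^2/2$ within a number of periods independent of $N$.*

Proof. With probability at least $\beta_0^N$, everybody plays $A$ in the next period. Call it period 0, and suppose the following periods are typical. We claim that, whatever the aspirations, $x_{j,t}\le\mu_j+\varepsilon$ for all $j\ne A$.

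Suppose this holds before period $t$. Then the level $\theta=v-4\delta$ separates $F_A$ from the other payoffs, with margin $\delta$, in all earlier periods. Consider $p_t(a)$ with $k=A$. If $a\le\theta$, then (A.2) and (2.3) show that it puts mass at most $\eta^3/\mu_A$ outside $A$. If $a\ge\theta$, then $\phi_j\ge1-\eta^3$ for $j\ne A$, so
$$p_{r+1}(j)\le[1-\rho(1-\eta^3)]p_r(j)+\rho\mu_j.$$
Its mass on $j$ is then at most $\mu_j/(1-\eta^3)$. Now (4.4) proves the claim for $t$. For $t<n$, use the window starting at period 0, which needs no mixing estimate because everybody starts at $A$.

Every period $t\ge n$ is thus separated by $A$. Lemmas 4.3 and 4.4 give $\sigma_t^2\le(1-\gamma)^{t-n}+\omega$. *Q.E.D.*

### C.3 Proof of the theorem

Consider $H_N=\lfloor\beta_0^{-3N}\rfloor$ periods from an arbitrary state. All limits below are as $N\to\infty$, uniformly in that state. By Lemmas C.4 and C.3, with probability tending to one, $\sigma_t\le\sigma_*$ from period $\beta_0^{-2N}$ to period $H_N$.

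Divide this range into intervals of $\lfloor e^{\kappa N}\rfloor$ periods, and take any one of them. Repeated use of Lemma C.2 shows that, with probability tending to one, the process enters $\mathcal G$ within the first $e^{2\kappa N/3}$ periods of the interval. With probability tending to one, it then follows the cycle for the rest of the interval.

A calm spell lasts $(1+o(1))L$ and a crisis lasts $D+O(\varepsilon)$. Under a constant gain, fictitious time is proportional to the number of periods. Take the $\varepsilon$ of the appendices much smaller than the $\varepsilon$ of the theorem. Then for large $N$, from every state, the expected frequency over the next $H_N$ periods of the event in the theorem lies in the stated interval.

Finally, divide the infinite horizon into consecutive blocks of $H_N$ periods. The frequency in each block, minus its conditional expectation, is a bounded martingale difference. The strong law of large numbers completes the proof. *Q.E.D.*

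## References

Arieli, I., and Y. Babichenko (2012): "Average Testing and Pareto Efficiency," *Journal of Economic Theory*, 147, 2376–2398.

Binmore, K., and L. Samuelson (1997): "Muddling Through: Noisy Equilibrium Selection," *Journal of Economic Theory*, 74, 235–265.

Blonski, M., P. Ockenfels, and G. Spagnolo (2011): "Equilibrium Selection in the Repeated Prisoner's Dilemma: Axiomatic Approach and Experimental Evidence," *American Economic Journal: Microeconomics*, 3(3), 164–192.

Burdzy, K., D. M. Frankel, and A. Pauzner (2001): "Fast Equilibrium Selection by Rational Players Living in a Changing World," *Econometrica*, 69, 163–189.

Chasparis, G. C., A. Arapostathis, and J. S. Shamma (2013): "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, 51, 465–490.

Cho, I.-K., and A. Matsui (2005): "Learning Aspiration in Repeated Games," *Journal of Economic Theory*, 124, 171–201. We refer to the version of May 12, 2003.

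di Santo, S., R. Burioni, A. Vezzani, and M. A. Muñoz (2016): "Self-Organized Bistability Associated with First-Order Phase Transitions," *Physical Review Letters*, 116, 240601.

Ellison, G. (1993): "Learning, Local Interaction, and Coordination," *Econometrica*, 61, 1047–1071.

Freidlin, M. I., and A. D. Wentzell (1984): *Random Perturbations of Dynamical Systems*. Springer.

Harsanyi, J. C., and R. Selten (1988): *A General Theory of Equilibrium Selection in Games*. MIT Press.

Hirsch, M. W., C. C. Pugh, and M. Shub (1977): *Invariant Manifolds*. Springer.

Kandori, M., G. J. Mailath, and R. Rob (1993): "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29–56.

Karandikar, R., D. Mookherjee, D. Ray, and F. Vega-Redondo (1998): "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80, 292–331.

Kreindler, G. E., and H. P. Young (2013): "Fast Convergence in Evolutionary Equilibrium Selection," *Games and Economic Behavior*, 80, 39–67.

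Oechssler, J. (2002): "Cooperation as a Result of Learning with Aspiration Levels," *Journal of Economic Behavior and Organization*, 49, 405–409.

Oyama, D., W. H. Sandholm, and O. Tercieux (2015): "Sampling Best Response Dynamics and Deterministic Equilibrium Selection," *Theoretical Economics*, 10, 243–281.

Palomino, F., and F. Vega-Redondo (1999): "Convergence of Aspirations and (Partial) Cooperation in the Prisoner's Dilemma," *International Journal of Game Theory*, 28, 465–488.

Pichler, E., and A. M. Shapiro (2017): "Public Goods Games on Adaptive Coevolutionary Networks," *Chaos*, 27; arXiv:1609.05542.

Posch, M. (2001): "Win Stay, Lose Shift or Imitation: Only the Choice of Peers Counts," Working Paper 0109, University of Vienna.

Sethi, R. (2000): "Stability of Equilibria in Games with Procedurally Rational Players," *Games and Economic Behavior*, 32, 85–104.

Young, H. P. (1993): "The Evolution of Conventions," *Econometrica*, 61, 57–84.
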